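\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\tilde{V}}
\newcommand{\CS}{\mathcal{CS}}
\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{st}{Statement}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Mixed volumes and completely positive semidefinite matrices]
{Mixed volumes in Hilbert space, completely positive semidefinite
matrices, and an uncomputable lower bound on dimension}
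\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K_1,\ldots,K_n$ be convex compact $GB$-subsets of a separable Hilbert space $H$. By Dospolova's extension of Tsirelson's theorem, a homogeneous linear inequality between the mixed volumes $\V(K_i,K_j)$ holds in $H$ as soon as it holds in the plane. We show that no computable dimension can replace the plane once the products $V_1(K_i)V_1(K_j)$ are admitted.

First, we determine up to its boundary the set of all matrices with entries
\[
\Delta(K_i,K_j)=V_1(K_i)V_1(K_j)-2\V(K_i,K_j).
\]
It has the same interior and the same closure as the completely positive semidefinite cone, which describes quantum correlations.

Second, for one fixed large $n$ we construct inequalities $\sum c_{ij}(a)\Delta(K_i,K_j)\geq0$, $a\in\N$, where the $c_{ij}$ are integer polynomials of degree at most two. For every computable function $f$, infinitely many of them hold for all convex compact sets of dimension at most $f(a)$, but fail for some ellipsoids of higher dimension. No algorithm decides which of them hold in $H$.
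\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Mixed volumes in Hilbert space}
Throughout, $H$ is a real infinite-dimensional separable Hilbert space, and all convex sets are non-empty. We write $\V_d$ for the classical mixed volume in $\R^d$ (see \cite[Chapter 5]{Schneider}), $B^d$ for the unit ball and $\kappa_d$ for its volume. For convex compact sets $K_1,\ldots,K_k\subset\R^d$, $k\leq d$, the number
\[
\V(K_1,\ldots,K_k)=\frac{\binom dk}{\kappa_{d-k}}\,\V_d(K_1,\ldots,K_k,B^d,\ldots,B^d)
\]
does not change when $\R^d$ is embedded in a larger Euclidean space. Dospolova \cite{D} used this to define the \textit{mixed volume} of convex sets $K_1,\ldots,K_k\subset H$:
\begin{equation}\label{def}
\V(K_1,\ldots,K_k)=\sup\V(K'_1,\ldots,K'_k),
\end{equation}
where $K'_i$ runs over the finite-dimensional convex compact subsets of $K_i$. We call $k$ the \textit{order} of the mixed volume. When all the arguments equal $K$, one obtains the intrinsic volume $V_k(K)$ of Sudakov \cite{Sudakov} and Chevet \cite{Chevet}. In particular, the mixed volume of order one is $V_1$.

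A set is called a $GB$-\textit{set} if the isonormal Gaussian process has an almost surely bounded modification on it. For convex $K$ this is equivalent to $V_1(K)<\infty$ \cite{Sudakov}. Mixed volumes of convex $GB$-sets are finite.

\subsection{Tsirelson's and Dospolova's theorems}
Let $\xi_1,\ldots,\xi_k$ be independent isonormal processes, and let $\spec_kK\subset\R^k$ be the closure of the image of $K$ under $(\xi_1,\ldots,\xi_k)$. The next theorem was proved by Tsirelson \cite{Ts} for intrinsic volumes and in \cite{D} in general.

\begin{thm}[Dospolova]\label{thD}
For convex compact $GB$-sets $K_1,\ldots,K_k\subset H$,
\[
\V(K_1,\ldots,K_k)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\,\V_k(\spec_kK_1,\ldots,\spec_kK_k).
\]
\end{thm}

The same random map serves all the sets at once, so Theorem \ref{thD} contains a \textit{transfer principle}: a homogeneous linear inequality between mixed volumes of order $k$ holds for all convex compact $GB$-sets if and only if it holds in $\R^k$. Thus, although definition \eqref{def} involves all dimensions, one known dimension suffices to test such an inequality. We ask how far this principle extends, if the test dimension is allowed to depend on the inequality.

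\subsection{The deficit of two sets}
As an application of Theorem \ref{thD}, it is shown in \cite{D} that $\V(K_1,K_2)=2$ for the closed convex hulls of two orthogonal Wiener spirals; see \cite{BZ} for later work on random walks and L\'evy processes. Since $V_1(K_1)=V_1(K_2)=2$ \cite{GV}, this says that the \textit{deficit}
\[
\Delta(K,L):=V_1(K)V_1(L)-2\V(K,L)
\]
vanishes for this pair. It vanishes for every orthogonal pair, so it measures how far a mixed volume is from its value in orthogonal position.

We call $(\Delta(K_i,K_j))_{i,j=1}^n$ the \textit{deficit matrix} of $K_1,\ldots,K_n$. It is positive semidefinite, which reflects the hyperbolic geometry of the space of convex shapes studied by Debin and Fillastre \cite{DF} and Long \cite{Long}. For planar sets its entries are non-negative by the Betke--Weil inequality \cite{BW}; see \cite{BH} for versions in higher dimensions. We will find all the linear inequalities that it satisfies.

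The classical counterpart of this question is the Heine--Shephard problem, which asks for all relations between the mixed volumes $\V_d$ of $n$ sets in $\R^d$. Folkerts \cite{F} recently proved that for $d=2$ the possible arrays form an explicit semialgebraic set, while for $d\geq3$ and $n\geq25$ it is undecidable whether a given rational array occurs. There the dimension is fixed and equals the order. In our problem the orders are only one and two, and the quantity to be estimated is the dimension.

\section{Main results}

\subsection{Description of the deficit matrices}
All matrices in this paper are real. An $n\times n$ matrix is called \textit{completely positive semidefinite} \cite{LP} if it equals $(\tr X_iX_j)_{i,j=1}^n$ for some positive semidefinite symmetric matrices $X_1,\ldots,X_n$ of an arbitrary common size. Taking direct sums shows that such matrices form a convex cone $\CS^n_+$. The sets of finite-dimensional quantum correlations are projections of affine sections of these cones \cite{SV}, and $\CS^n_+$ is not closed for large $n$ \cite{Slofstra}.

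Let $\mathcal D_n$ be the set of deficit matrices of all $n$-tuples of convex compact $GB$-subsets of $H$. Ellipsoids are allowed to be degenerate.

\begin{thm}\label{thcone}
For every $n$ we have, in the space of symmetric $n\times n$ matrices,
\begin{equation}\label{incl}
\operatorname{int}\CS^n_+\subset\mathcal D_n\subset\overline{\CS^n_+}.
\end{equation}
Moreover, the following holds for every $d$.
\begin{enumerate}
\item If real numbers $c_{ij}$ satisfy $\sum c_{ij}\tr X_iX_j\geq0$ for all positive semidefinite $d\times d$ matrices $X_1,\ldots,X_n$, then $\sum c_{ij}\Delta(K_i,K_j)\geq0$ for all convex compact sets $K_1,\ldots,K_n\subset\R^d$.
\item For any positive semidefinite $d\times d$ matrices $X_1,\ldots,X_n$ there are ellipsoids $\mathcal E_{i,N}\subset\R^{dN}$ such that $\Delta(\mathcal E_{i,N},\mathcal E_{j,N})\to\tr X_iX_j$ as $N\to\infty$, for all $i,j$.
\end{enumerate}
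\end{thm}

Thus the homogeneous linear inequalities between deficits in $H$ are exactly those between the traces $\tr X_iX_j$ of positive semidefinite matrices of all sizes, and it is enough to test them on ellipsoids.

\subsection{Example: inequalities that first fail in uncomputably high dimension}
A set $S\subset\N=\{1,2,\ldots\}$ is \textit{recursively enumerable} if some algorithm lists its elements. Some such sets, for instance the halting set, are not decidable.

\begin{thm}\label{thmain}
For every recursively enumerable set $S\subset\N$ there are $n\in\N$ and integer polynomials $c_{ij}=c_{ji}$, $1\leq i,j\leq n$, of degree at most two, such that the inequalities
\begin{equation}\label{Ia}
\sum_{i,j=1}^nc_{ij}(a)\bigl(V_1(K_i)V_1(K_j)-2\V(K_i,K_j)\bigr)\geq0,\qquad a\in\N,
\end{equation}
have the following properties.
\begin{enumerate}
\item If $a\notin S$, then \eqref{Ia} holds for all convex compact $GB$-sets $K_1,\ldots,K_n\subset H$.
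\item If $a\in S$, then \eqref{Ia} fails for some finite-dimensional ellipsoids.
\item Suppose that $S$ is not decidable, and let $f\colon\N\to\N$ be computable. Then for infinitely many $a\in S$ inequality \eqref{Ia} holds for all convex compact sets with $\dim K_i\leq f(a)$, $i=1,\ldots,n$.
\end{enumerate}
\end{thm}

In part (3) the number of sets is fixed and the coefficients are integers of size $O(a^2)$. Nevertheless, the least dimension of a counterexample is not bounded by a tower of exponentials in $a$, by the Ackermann function, or by any other computable function. Parts (1) and (2), applied to the halting set, also give the following.

\begin{cor}
There is $n$ such that no algorithm decides, given an integer $n\times n$ matrix $(c_{ij})$, whether $\sum c_{ij}\Delta(K_i,K_j)\geq0$ for all convex compact $GB$-sets $K_1,\ldots,K_n\subset H$.
\end{cor}

\begin{rem}
Both kinds of terms in \eqref{Ia} are needed. An inequality $\sum c_{ij}V_1(K_i)V_1(K_j)\geq0$ can be tested on the line. An inequality $\sum c_{ij}\V(K_i,K_j)\geq0$ can be tested in the plane by Theorem \ref{thD}, and is therefore decidable by \cite[Theorem 3.1]{F} and Tarski's theorem. The number $n$ produced by our construction is very large, and we do not try to minimize it.
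\end{rem}

We deduce Theorem \ref{thmain} from Theorem \ref{thcone} and the following fact about the cone dual to $\CS^n_+$.

\begin{st}\label{sttrace}
For every recursively enumerable set $S\subset\N$ there are $n\in\N$ and integer polynomials $c_{ij}=c_{ji}$ of degree at most two such that, for $a\in\N$, the inequality
\begin{equation}\label{Ta}
\sum_{i,j=1}^nc_{ij}(a)\tr X_iX_j\geq0
\end{equation}
holds for all positive semidefinite matrices $X_1,\ldots,X_n$ of all sizes if and only if $a\notin S$.
\end{st}

Several related results are known. Linear optimization over quantum correlations is undecidable, even approximately, when the size of the correlation is part of the input \cite{MIP}. For a fixed size, Fu, Miller and Slofstra \cite{FMS} proved that membership of a point with algebraic coordinates in the closure of the correlation set is undecidable. Positivity is also undecidable for trace polynomials \cite{ABDR,DS} and in tensor products of free algebras \cite{MSZ}. We need the number of matrices to be fixed and the inequality to be linear in $\tr X_iX_j$ at the same time, and our proof does not use these results.

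The strategy of reducing Hilbert's tenth problem to an inequality, by means of a stable family of extremal configurations indexed by the integers, comes from Hatami and Norine \cite{HN}. Our configurations are the quadruples of projections with scalar sum of Kruglyak, Rabanovich and Samo\u{\i}lenko \cite{KRS}. Such sums were applied to quantum correlations in \cite{DPP,MPS}. The main work is a stability estimate that is linear in the error and uniform over all these quadruples.

Section \ref{prelim} collects the known facts that we use. Theorem \ref{thcone} is proved in Section \ref{seccone}, Statement \ref{sttrace} in Section \ref{sectrace}, and Theorem \ref{thmain} in Section \ref{secmain}.

\section{Preliminaries}\label{prelim}

\subsection{Support functions of a Gaussian vector}
Let $g$ be a standard Gaussian vector in $\R^d$, and let $h_K(x)=\max_{y\in K}\langle x,y\rangle$ be the support function of a convex compact set $K\subset\R^d$. This function is convex and Lipschitz. We have
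\[
V_1(K)=\sqrt{2\pi}\,\E\,h_K(g),\qquad
\V(K,L)=\pi\,\E\bigl[h_K(g)h_L(g)-\langle\nabla h_K(g),\nabla h_L(g)\rangle\bigr].
\]
The first formula is Sudakov's. The second is \cite[Theorem 1.2]{Long}; it is also what Theorem \ref{thD} gives for $k=2$ when the planar mixed area is expressed by Cauchy's formula, as in \cite[Section 6]{D}. Hence
\begin{equation}\label{gauss}
\Delta(K,L)=2\pi\Bigl(\E\,\langle\nabla h_K(g),\nabla h_L(g)\rangle-\cov\bigl(h_K(g),h_L(g)\bigr)\Bigr).
\end{equation}

\subsection{Hermite expansions}
Let $h_1,h_2$ be Lipschitz functions on $\R^d$. Denote by $h_i^{(r)}$ the component of degree $r$ in the Hermite expansion of $h_i$, and put $\alpha_r=\E\,h_1^{(r)}(g)h_2^{(r)}(g)$. For $0<t<1$ the function
\[
U_th_i(x):=\E\,h_i\bigl(tx+\sqrt{1-t^2}\,g\bigr)
\]
is smooth and has the expansion $\sum_rt^rh_i^{(r)}$. It is standard (see \cite[Chapter 1]{Bogachev}) that $\sum r|\alpha_r|<\infty$ and
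\begin{gather}
\cov(h_1(g),h_2(g))=\sum_{r\geq1}\alpha_r,\qquad
\E\,\langle\nabla h_1(g),\nabla h_2(g)\rangle=\sum_{r\geq1}r\alpha_r,\label{herm1}\\
\E\tr\bigl(\nabla^2U_th_1(g)\,\nabla^2U_th_2(g)\bigr)=\sum_{r\geq2}r(r-1)t^{2r}\alpha_r.\label{herm2}
\end{gather}

\subsection{Functions of matrices}
For square matrices of the same size we write $\langle X,Y\rangle=\tr XY^\top$, $\|X\|=\langle X,X\rangle^{1/2}$ and $[X,Y]=XY-YX$. The operator norm is denoted by $\|\cdot\|_{\rm op}$. Multiplication by $Z$ on either side increases $\|\cdot\|$ at most by the factor $\|Z\|_{\rm op}$. A \textit{projection} is a symmetric idempotent matrix, and numbers are identified with multiples of the identity matrix.

If $A,A'$ are symmetric and $f$ is $\lambda$-Lipschitz on an interval containing their spectra, then for every $T$
\begin{equation}\label{lip}
\|f(A)T-Tf(A')\|\leq\lambda\|AT-TA'\|.
\end{equation}
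Indeed, in orthonormal eigenbases of $A$ and $A'$, with eigenvalues $x_i$ and $x'_j$, the two matrices have entries $(f(x_i)-f(x'_j))T_{ij}$ and $(x_i-x'_j)T_{ij}$.

\subsection{Diophantine sets and real inequalities}\label{dioph}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, for every recursively enumerable $S\subset\N$ there is an integer polynomial $F$ such that $a\in\N$ belongs to $S$ if and only if $F(a,y_1,\ldots,y_p)=0$ has a solution in non-negative integers. As Putnam observed, $S$ is then the set of positive values of $y_0(1-F(y_0,y_1,\ldots,y_p)^2)$ at non-negative integers. Replace each variable by a sum of four squares of differences of new variables. By Lagrange's theorem, we obtain an integer polynomial $Q$ in some number $s$ of variables with
\begin{equation}\label{Q}
S=\N\cap Q(\Z_*^s),\qquad\Z_*:=\Z\setminus\{0\}.
\end{equation}

We also use Tarski's theorem \cite{Tarski}: there is an algorithm that decides whether a finite system of strict and non-strict polynomial inequalities with integer coefficients has a real solution.

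\section{Proof of Theorem \ref{thcone}}\label{seccone}

\textbf{Part (1).} Let $K,L\subset\R^d$. By \eqref{gauss} and \eqref{herm1} with $h_1=h_K$, $h_2=h_L$, we have $\Delta(K,L)=2\pi\sum_{r\geq2}(r-1)\alpha_r$. Since $\sum r|\alpha_r|<\infty$, we may integrate \eqref{herm2} term by term against $dt/t$, which gives
\begin{equation}\label{repr}
\Delta(K,L)=4\pi\int_0^1\E\tr\bigl(\nabla^2U_th_K(g)\,\nabla^2U_th_L(g)\bigr)\,\frac{dt}t.
\end{equation}
The functions $U_th_{K_i}$ are convex, so their Hessians are positive semidefinite $d\times d$ matrices. Apply the assumed inequality to these Hessians and integrate. (This use of Hessians follows Hu's proof \cite{Hu} of his covariance inequality for convex functions.)

\medskip
\textbf{Part (2).} Put $t_i=\tr X_i$ and
\[
\mathcal E_{i,N}=\sqrt{t_i/\pi}\,\bigl(\underbrace{X_i^{1/2}\oplus\cdots\oplus X_i^{1/2}}_{N\text{ times}}\bigr)B^{dN}.
\]
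If $X_i=0$, this is a point, and all deficits involving it vanish. So let $t_i,t_j>0$. Write $g=(g_1,\ldots,g_N)$ with $g_r\in\R^d$, and let $h_i$ be the support function of $\mathcal E_{i,N}$. Then
\[
h_i(g)=\sqrt{Nt_iZ_i/\pi},\qquad Z_i:=\frac1N\sum_{r=1}^N\langle X_ig_r,g_r\rangle.
\]
By the law of large numbers,
\[
\langle\nabla h_i(g),\nabla h_j(g)\rangle=\frac1\pi\sqrt{\frac{t_it_j}{Z_iZ_j}}\cdot\frac1N\sum_{r=1}^N\langle X_ig_r,X_jg_r\rangle\longrightarrow\frac1\pi\tr X_iX_j
\]
in probability. The expectations converge too, because $|\nabla h_i|^2\leq t_i\|X_i\|_{\rm op}/\pi$.

Next, for $z\geq0$ and $t>0$,
\[
\Bigl|\sqrt z-\sqrt t-\frac{z-t}{2\sqrt t}\Bigr|=\frac{(\sqrt z-\sqrt t)^2}{2\sqrt t}\leq\frac{(z-t)^2}{2t^{3/2}}.
\]
Since $\E(Z_i-t_i)^4=O(N^{-2})$, the variable $h_i(g)$ differs from $\sqrt{N/\pi}\,\bigl(t_i+\frac12(Z_i-t_i)\bigr)$ by $O(N^{-1/2})$ in $L^2$. As $\cov(Z_i,Z_j)=\frac2N\tr X_iX_j$, it follows that
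\[
\cov(h_i(g),h_j(g))\longrightarrow\frac1{2\pi}\tr X_iX_j.
\]
Substituting the two limits into \eqref{gauss} proves part (2).

\medskip
\textbf{The inclusions \eqref{incl}.} Let $\mathcal D'_n\subset\mathcal D_n$ consist of the deficit matrices of finite-dimensional sets. Part (1) and the separation theorem give $\mathcal D'_n\subset\overline{\CS^n_+}$. Together with part (2), this shows that $\overline{\mathcal D'_n}=\overline{\CS^n_+}$.

Since $h_{K\times K'}(x,x')=h_K(x)+h_{K'}(x')$, formula \eqref{gauss} yields
\[
\Delta(K\times K',L\times L')=\Delta(K,L)+\Delta(K',L').
\]
Also $\Delta(tK,tL)=t^2\Delta(K,L)$ for $t\geq0$. Hence $\mathcal D'_n$ is a convex cone. A convex subset of a finite-dimensional space has the same interior as its closure, and the first inclusion follows.

Now let $K_1,\ldots,K_n$ be convex compact $GB$-sets and let $\epsilon>0$. For each of the finitely many numbers $V_1(K_i)$ and $\V(K_i,K_j)$, choose finite-dimensional subsets that attain the supremum in \eqref{def} up to $\epsilon$. Let $K'_i$ be the convex hull of all the subsets chosen in $K_i$. By monotonicity, the sets $K'_1,\ldots,K'_n$ attain all these suprema up to $\epsilon$ simultaneously. Therefore $\mathcal D_n\subset\overline{\mathcal D'_n}$, which is the second inclusion. \qed

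\section{Proof of Statement \ref{sttrace}}\label{sectrace}

We first encode one integer by four projections, and then the equation $Q(m)=a$ by $4s$ projections. After that we make all the relations linear, and finally we pass from projections to arbitrary positive semidefinite matrices. No constant in this section depends on the size of the matrices.

\subsection{Four projections}
For projections $P_1,\ldots,P_4$ put
\[
\beta=\tfrac12(P_1+P_2+P_3+P_4)-1,
\]
so that $\|\beta\|_{\rm op}\leq1$. By \cite{KRS}, the possible non-zero scalar values of $\beta$ are $1/m$, $m\in\Z_*$. Part (a) below is the existence half of that result, and part (b) is a uniformly stable form of the other half.

\begin{lm}\label{four}
{\rm(a)} For each $m\in\Z_*$ there are projections in $\R^{|m|}$ with $\beta=1/m$.

{\rm(b)} Let $0<|b|\leq1$, and let $m\in\Z_*$ be an integer nearest to $1/b$. For all projections $P_1,\ldots,P_4$ and all matrices $T$,
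\[
\|(\beta-1/m)T\|\leq11\Bigl(\sum_{i=1}^4\|[P_i,T]\|+\|(\beta-b)T\|\Bigr).
\]
\end{lm}

\begin{proof}
(a) Replacing each $P_i$ by $1-P_i$ changes the sign of $\beta$, so let $m>0$. The matrices $A=\operatorname{diag}(2j/m-1)_{j=1}^m$ and $A'=2/m-A$ have the same simple spectrum. It consists of $1$ and a symmetric subset of $(-1,1)$. Any symmetric matrix with such a spectrum has the form $P+P'-1$ with projections $P,P'$. Indeed, for a pair of eigenvalues $\pm\cos2\omega$ take the projections onto the vectors $(\cos\omega,\pm\sin\omega)$ of the corresponding plane; for the eigenvalue $1$ take $P=P'=1$; and for the eigenvalue $0$ take $P=1$, $P'=0$. Representing $A$ and $A'$ in this way, we get $\beta=(A+A')/2=1/m$.

(b) Assume that $T\neq0$, and put
\[
\sigma=\sum_i\|[P_i,T]\|,\qquad\epsilon=\|(\beta-b)T\|,\qquad\tau(Z)=\langle ZT,T\rangle.
\]
Let $A=P_1+P_2-1$ and $A'=P_3+P_4-1$, so that $A+A'=2\beta$. The function $\phi(x)=\sin(\pi x/b)$ is $\lambda$-Lipschitz with $\lambda=\pi/|b|>1$. The function $\psi(x)=\phi(x)-\phi(1)x$ is odd, is $2\lambda$-Lipschitz and vanishes at $\pm1$. Hence on $[-1,1]$ we can write $\psi(x)=(1-x^2)\theta(x)$, where $\theta$ is odd and $|\theta|\leq2\lambda$.

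The matrix $U=P_1-P_2$ satisfies $UA=-AU$ and $U^2=1-A^2$. Thus it anticommutes with $\theta(A)$, and
\[
2\psi(A)=[U,Z],\qquad Z:=U\theta(A),\qquad\|Z\|_{\rm op}\leq2\lambda.
\]
Since $U$ is symmetric,
\[
\tau([U,Z])=\langle ZT,[U,T]\rangle-\langle Z[U,T],T\rangle.
\]
It follows that $|\tau(\psi(A))|\leq2\lambda\sigma\|T\|$. The same bound holds for $A'$.

Further, $\phi(2b-x)=-\phi(x)$, so
\[
(\phi(A)+\phi(A'))T=\bigl(\phi(A)T-T\phi(2b-A')\bigr)+[\phi(A'),T].
\]
As $AT-T(2b-A')=2(\beta-b)T-[A',T]$, inequality \eqref{lip} bounds the norm of this matrix by $2\lambda(\epsilon+\sigma)$.

Now apply $\tau$ to the identity
\[
2b\,\phi(1)=\phi(A)+\phi(A')-\psi(A)-\psi(A')-2\phi(1)(\beta-b)
\]
and divide by $\|T\|$. We obtain
\[
2|b\,\phi(1)|\,\|T\|\leq2\lambda(\epsilon+\sigma)+4\lambda\sigma+2\epsilon\leq6\lambda(\sigma+\epsilon),
\]
that is, $b^2|\sin(\pi/b)|\,\|T\|\leq3\pi(\sigma+\epsilon)$. Finally, $|m-1/b|\leq1/2$ and $|m|\geq1/(2|b|)$, whence
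\[
|b-1/m|=\frac{|b|}{|m|}\,|m-1/b|\leq2b^2|m-1/b|\leq b^2|\sin(\pi/b)|.
\]
Therefore $\|(\beta-1/m)T\|\leq\epsilon+3\pi(\sigma+\epsilon)\leq11(\sigma+\epsilon)$.
\end{proof}

\subsection{An estimate for equations without solutions}
Fix $S$ and a polynomial $Q$ satisfying \eqref{Q}. Fix an integer $e\geq\max(1,\deg Q)$ and put
\begin{gather*}
\nu=e(s+1),\qquad q=2\nu(s+1)+2,\\
M(x)=(x_1\cdots x_s)^e,\qquad R(x)=M(x)\,Q(1/x_1,\ldots,1/x_s),\qquad r_a=M-R/a.
\end{gather*}
Both $M$ and $R$ are integer polynomials of degree at most $e\leq q$ in each variable. The coefficients of $r_a$ are bounded uniformly in $a\in\N$. From now on, $C$ denotes positive constants that depend only on the choices just made. In particular, they do not depend on $a$.

If $a\in\N\setminus S$ and $m\in\Z_*^s$, then $|a-Q(m)|\geq1$, and so $a\leq|a-Q(m)|\,(1+|Q(m)|)$. Writing $1/m=(1/m_1,\ldots,1/m_s)$, we conclude that for $N\geq1$
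\begin{equation}\label{gap}
|r_a(1/m)|\geq\frac{|M(1/m)|}{1+|Q(m)|}\geq\frac{N^{-\nu}}C\qquad\text{if }\max_l|m_l|\leq2N.
\end{equation}

Consider $s$ quadruples of projections $P_{l,1},\ldots,P_{l,4}$ of the same size, and the corresponding matrices $\beta_l$, $l=1,\ldots,s$. They need not commute. When we substitute $\beta=(\beta_1,\ldots,\beta_s)$ into a polynomial, we order each monomial as $\beta_1^{e_1}\cdots\beta_s^{e_s}$. For an arbitrary matrix $T$ put
\[
\sigma(T)=\sum_{l,i}\|[P_{l,i},T]\|+\sum_{l,i,l'}\|[P_{l,i},\beta_{l'}]\,T\|.
\]
Note that $\|[\beta_l,T]\|\leq\sigma(T)$.

\begin{lm}\label{global}
For all $a\in\N\setminus S$, all projections $P_{l,i}$ and all matrices $T$,
\[
\|T\beta_1^q\cdots\beta_s^q\|\leq C\rho(T),\qquad\text{where }\rho(T):=\sigma(T)+\|r_a(\beta)T\|.
\]
\end{lm}

\begin{proof}
We cut $T$ into pieces on which all the $\beta_l$ are almost scalar, and apply Lemma \ref{four} to each piece.

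\textbf{Step 1.} \textit{If $f\colon[-1,1]\to[-1,1]$ is $\lambda$-Lipschitz and $\lambda\geq1$, then $\sigma(Tf(\beta_l))\leq C\lambda\sigma(T)$.}

The second sum in $\sigma$ does not increase when $T$ is multiplied on the right by a contraction. If $P$ is one of the projections, then
\[
[P,Tf(\beta_l)]=f(\beta_l)[P,T]-[f(\beta_l),PT]+[f(\beta_l),T]P.
\]
Since $[\beta_l,PT]=[\beta_l,P]T+P[\beta_l,T]$, inequality \eqref{lip} bounds the norm of the right-hand side by $(1+3\lambda)\sigma(T)$.

\textbf{Step 2.} \textit{There is a constant $C_*\geq1$ such that, for all $T$, all $N\geq1$ and all numbers $b_l$ with $1/N\leq|b_l|\leq1$,}
\begin{equation}\label{local}
N^{-\nu}\|T\|\leq C_*\Bigl(\rho(T)+\sum_l\|(\beta_l-b_l)T\|\Bigr).
\end{equation}

Let $m_l$ be an integer nearest to $1/b_l$, so that $1\leq|m_l|\leq2N$, and put $x_l=1/m_l$. The identity
\[
\beta_{l_1}\cdots\beta_{l_k}-x_{l_1}\cdots x_{l_k}=\sum_{j=1}^kx_{l_{j+1}}\cdots x_{l_k}\,\beta_{l_1}\cdots\beta_{l_{j-1}}(\beta_{l_j}-x_{l_j})
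\]
requires no commutativity. Applying it to each monomial of $r_a$, we get
\[
|r_a(1/m)|\,\|T\|\leq\|r_a(\beta)T\|+C\sum_l\|(\beta_l-1/m_l)T\|.
\]
Now \eqref{local} follows from \eqref{gap} and Lemma \ref{four}(b).

\textbf{Step 3.} \textit{If $f_1,\ldots,f_s$ are $1$-Lipschitz on $[-1,1]$ and vanish on $[-1/N,1/N]$, then}
\begin{equation}\label{scale}
\|Tf_1(\beta_1)\cdots f_s(\beta_s)\|\leq CN^{\nu(2s+1)}\rho(T).
\end{equation}

Put $\eta=N^{-\nu}/(4sC_*)\leq1$. The functions $\chi_u(x)=\max(0,1-|x/\eta-u|)$, $u\in\Z$, sum to $1$, and at most $5/\eta$ of them are not identically zero on $[-1,1]$. Hence the matrix in \eqref{scale} is a sum of at most $(5/\eta)^s$ matrices $T\zeta_1(\beta_1)\cdots\zeta_s(\beta_s)$, where $\zeta_l=f_l\chi_{u_l}\not\equiv0$. Fix one of them, and put
\[
T_0=T,\qquad T_l=T_{l-1}\zeta_l(\beta_l),\quad l=1,\ldots,s.
\]
Each $\zeta_l$ is bounded by $1$ and is $(2/\eta)$-Lipschitz. By Step 1,
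\begin{equation}\label{pieces}
\sigma(T_l)\leq C\eta^{-s}\sigma(T)\quad(0\leq l\leq s),\qquad\text{and also}\quad\|r_a(\beta)T_s\|\leq\|r_a(\beta)T\|.
\end{equation}

Choose $b_l\in[-1,1]$ with $\zeta_l(b_l)\neq0$. Then $|b_l|>1/N$, and $\zeta_l$ vanishes outside the interval $[b_l-2\eta,b_l+2\eta]$. Let $k_l(x)$ be $x$ minus the point of this interval nearest to $x$. The function $k_l$ is $1$-Lipschitz, $k_l\zeta_l=0$, and $|x-b_l-k_l(x)|\leq2\eta$. Therefore
\[
k_l(\beta_l)T_l=[k_l(\beta_l),T_{l-1}]\,\zeta_l(\beta_l),
\]
and by \eqref{lip} the norm of this matrix is at most $\sigma(T_{l-1})$. Since $T_s$ is obtained from $T_l$ by multiplying on the right by a contraction,
\[
\|(\beta_l-b_l)T_s\|\leq2\eta\|T_s\|+\|k_l(\beta_l)T_s\|\leq2\eta\|T_s\|+\sigma(T_{l-1}).
\]
Applying \eqref{local} to $T_s$ and using \eqref{pieces}, we find that
\[
4s\eta\|T_s\|\leq2s\eta\|T_s\|+C\eta^{-s}\rho(T).
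\]
Thus $\|T_s\|\leq C\eta^{-s-1}\rho(T)$. Summation over the pieces gives \eqref{scale}.

\textbf{Step 4.} Since $q$ is even, on $[-1,1]$ we have the uniformly convergent expansion
\[
x^q=\sum_{j\geq1}F_j(x),\qquad F_j(x)=\int_0^{|x|}qt^{q-1}\mathbf 1\{2^{-j}<t\leq2^{1-j}\}\,dt.
\]
The function $F_j$ vanishes on $[-2^{-j},2^{-j}]$ and is $C2^{-j(q-1)}$-Lipschitz. Apply \eqref{scale}, with $N=2^{j_1+\cdots+j_s}$, to the functions $F_{j_1},\ldots,F_{j_s}$ divided by these Lipschitz constants, and sum over $j_1,\ldots,j_s$. This yields
\[
\|T\beta_1^q\cdots\beta_s^q\|\leq C\rho(T)\Bigl(\sum_{j\geq1}2^{j(\nu(2s+1)-q+1)}\Bigr)^s.
\]
The series converges because $\nu(2s+1)-q+1=-\nu-1$.
\end{proof}

\subsection{Linear relations between idempotents}
By a \textit{linear form} in variables $p_j$ we mean an expression $\lambda_0+\sum_j\lambda_jp_j$ with rational coefficients.

\begin{lm}\label{linear}
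There are finitely many variables $p_j$, $j\in J$, among them $4s$ distinguished ones $p_{l,i}$, a finite set $\mathcal L$ of linear forms, and linear forms $u,v,w$ with the following properties. Let $\mathcal A$ be the real associative unital algebra with generators $p_j$ and relations $p_j^2=p_j$, $j\in J$, and $\ell=0$, $\ell\in\mathcal L$. Put $\beta_l=\frac12\sum_{i=1}^4p_{l,i}-1$.

{\rm(a)} In $\mathcal A$ we have $[p_{l,i},\beta_{l'}]=0$ for all $l,i,l'$, and
\[
u=M(\beta),\qquad v=R(\beta),\qquad w=\beta_1^q\cdots\beta_s^q.
\]

{\rm(b)} For each $m\in\Z_*^s$ there is a unital homomorphism from $\mathcal A$ to a non-zero matrix algebra that sends every $p_j$ to a projection and every $\beta_l$ to $1/m_l$.
\end{lm}

\begin{proof}
If $x$, $y$ and $x+y$ are idempotents, then $xy+yx=0$. Multiplying by $x$ on the left and on the right gives $xy=-xyx=yx$, and so $xy=yx=0$.

Given two generators $p,p'$, consider the following operation: adjoin four new idempotent generators $x,y,z,t$ and the linear relations
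\begin{equation}\label{mult}
p=x+y,\qquad p'=x+z,\qquad t=p+z.
\end{equation}
These relations imply $xy=yx=0$ and $pz=zp=0$, and hence $pp'=p'p=x$. Conversely, if $p,p'$ are commuting projections, then $x=pp'$, $y=p-x$, $z=p'-x$ and $t=p+z$ are projections satisfying \eqref{mult}.

Start with the generators $p_{l,c,i}$, where $1\leq l\leq s$, $1\leq c\leq q$, $1\leq i\leq4$. We call the pair $(l,c)$ a block and order the blocks lexicographically. Put $\beta_{l,c}=\frac12\sum_ip_{l,c,i}-1$ and impose the linear relations $\beta_{l,c}=\beta_{l,1}$. Now consider all products of two or more initial generators taken from strictly increasing blocks. For each of them, in order of increasing length, apply the operation \eqref{mult}. Here $p'$ is the last factor, and $p$ is the generator already known to equal the product of the other factors. This defines $J$ and $\mathcal L$. Put $p_{l,i}=p_{l,1,i}$.

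In $\mathcal A$, initial generators from different blocks commute, and each of the products above equals a generator. Hence $\beta_{l'}=\beta_{l',2}$ commutes with every $p_{l,1,i}$. Moreover, for $0\leq e_l\leq q$ the monomial
\[
\beta_1^{e_1}\cdots\beta_s^{e_s}=\prod_{l=1}^s\prod_{c=1}^{e_l}\beta_{l,c}
\]
equals a linear form, as one sees by expanding the product. This proves (a).

For (b), take a tensor product with one factor for each block. Let the generators of the block $(l,c)$ act on their own factor by the projections of Lemma \ref{four}(a) with $m=m_l$. Projections from different blocks commute, so this representation extends through each application of \eqref{mult}.
\end{proof}

\subsection{Construction of the inequalities}
Let $n=2|J|+1$, and denote the $n$ positive semidefinite matrices by $T$ and $X_j,Y_j$, $j\in J$. For a linear form $\ell=\lambda_0+\sum\lambda_jp_j$ put $\hat\ell=\lambda_0T+\sum\lambda_jX_j$. Since $\tr X_jY_j\geq0$, we can define $\delta\geq0$ by
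\[
\delta^2=\sum_{j\in J}\bigl(\tr X_jY_j+\|X_j+Y_j-T\|^2\bigr)+\sum_{\ell\in\mathcal L}\|\hat\ell\|^2.
\]
For a positive integer $\Gamma$, to be chosen independently of $a$, consider the inequality
\begin{equation}\label{final}
\Gamma\bigl(a^2\delta^2+\|a\hat u-\hat v\|^2\bigr)-a^2\|\hat w\|^2\geq0.
\end{equation}
Its left-hand side is a linear combination of traces of pairwise products of our $n$ matrices, and the coefficients are rational polynomials in $a$ of degree at most two. After symmetrizing the coefficients and multiplying by a fixed positive integer, it takes the form \eqref{Ta}.

\medskip
\textbf{Case 1: $a\in S$.} Choose $m\in\Z_*^s$ with $Q(m)=a$, and let $P_j$ be the projections given by Lemma \ref{linear}(b). Take $T=1$, $X_j=P_j$ and $Y_j=1-P_j$. Then
\[
\delta=0,\qquad a\hat u-\hat v=M(1/m)(a-Q(m))=0,\qquad\hat w=(m_1\cdots m_s)^{-q}\neq0.
\]
So \eqref{final} fails for every $\Gamma$.

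\medskip
\textbf{Case 2: $a\notin S$.} Let $T,X_j,Y_j$ be arbitrary positive semidefinite matrices. Fix $j$ and decompose $X_j-Y_j=Z_+-Z_-$ into its positive and negative parts. Let $P_j$ be the projection onto the range of $Z_+$, and put $G=X_j-Z_+=Y_j-Z_-$. Since $Z_+Z_-=0$,
\[
\tr X_jY_j=\tr(Z_++G)(Z_-+G)=\|G\|^2+\tr Z_+Y_j+\tr X_jZ_-\geq\|G\|^2.
\]
Thus $\|G\|\leq\delta$ and $\|T-Z_+-Z_-\|\leq3\delta$. As $P_j(Z_++Z_-)=Z_+$, we get $\|P_jT-X_j\|\leq4\delta$. Transposition gives $\|TP_j-X_j\|\leq4\delta$, and so $\|[P_j,T]\|\leq8\delta$.

Write $P=(P_j)_{j\in J}$. For any non-commutative polynomial $F$ and any linear form $\ell$, the last estimates and the Leibniz rule give
\begin{equation}\label{round}
\|[F(P),T]\|\leq C_F\,\delta,\qquad\|\ell(P)T-\hat\ell\|\leq C_\ell\,\delta,
\end{equation}
with constants depending only on $F$ and $\ell$. In particular, $\|\ell(P)T\|\leq C\delta$ for $\ell\in\mathcal L$.

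Suppose that $F$ vanishes in $\mathcal A$. The relations $P_j^2=P_j$ hold exactly, so $F(P)$ is a fixed linear combination of matrices $W\ell(P)W'$, where $\ell\in\mathcal L$ and $W,W'$ are fixed words in the $P_j$. Since
\[
W\ell(P)W'T=W\ell(P)TW'+W\ell(P)[W',T],
\]
we conclude that $\|F(P)T\|\leq C'_F\,\delta$.

Apply this to the finitely many identities of Lemma \ref{linear}(a), and use \eqref{round}. With $\beta_l$ and $\sigma$ formed from the distinguished projections $P_{l,i}$, each of the quantities
\[
\sigma(T),\qquad\|M(\beta)T-\hat u\|,\qquad\|R(\beta)T-\hat v\|,\qquad\|T\beta_1^q\cdots\beta_s^q-\hat w\|
\]
is at most $C\delta$. Since $a\geq1$, Lemma \ref{global} now gives
\[
\|\hat w\|\leq C_0\bigl(\delta+\|\hat u-\hat v/a\|\bigr)
\]
with $C_0$ independent of $a$ and of the matrices. Hence \eqref{final} holds once we fix an integer $\Gamma\geq2C_0^2$. This proves Statement \ref{sttrace}. \qed

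\section{Proof of Theorem \ref{thmain}}\label{secmain}

Take $n$ and $c_{ij}$ from Statement \ref{sttrace}.

If $a\notin S$, then the linear functional with coefficients $c_{ij}(a)$ is non-negative on $\overline{\CS^n_+}$. By \eqref{incl} it is non-negative on $\mathcal D_n$, which is part (1).

If $a\in S$, then some positive semidefinite matrices violate \eqref{Ta}. For large $N$, the corresponding ellipsoids of Theorem \ref{thcone}(2) violate \eqref{Ia}. This is part (2).

To prove part (3), let $S_f$ be the set of those $a\in\N$ for which \eqref{Ta} fails for some positive semidefinite matrices of size $nf(a)$. Substituting $X_i=W_iW_i^\top$ turns this condition into the solvability of one strict polynomial inequality with integer coefficients. Since $f$ is computable, Tarski's theorem shows that $S_f$ is decidable. By Statement \ref{sttrace}, $S_f\subset S$. As $S$ is not decidable, the set $S\setminus S_f$ is infinite.

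Let $a\in S\setminus S_f$, and let $K_1,\ldots,K_n$ be convex compact sets with $\dim K_i\leq f(a)$. Translating each of them separately, which does not change the mixed volumes, we may place them all in one subspace of dimension $nf(a)$. Since $a\notin S_f$, Theorem \ref{thcone}(1) with $d=nf(a)$ shows that they satisfy \eqref{Ia}. \qed

\begin{thebibliography}{99}

\bibitem{ABDR} J.~Acevedo, G.~Blekherman, S.~Debus, and C.~Riener. The wonderful geometry of the Vandermonde map. arXiv:2303.09512.

\bibitem{BW} U.~Betke and W.~Weil. Isoperimetric inequalities for the mixed area of plane convex sets. \textit{Arch. Math.}, 57, 1991.

\bibitem{Bogachev} V.~I. Bogachev. \textit{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{BZ} A.~Bolotin and D.~Zaporozhets. Expected mixed volumes of convex hulls of random walks and L\'evy processes. arXiv:2610.10228.

\bibitem{BH} K.~J. B\"or\"oczky and D.~Hug. Reverse Alexandrov--Fenchel inequalities for zonoids. arXiv:2106.13143.

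\bibitem{Chevet} S.~Chevet. Processus Gaussiens et volumes mixtes. \textit{Z. Wahrsch. Verw. Gebiete}, 36:47--65, 1976.

\bibitem{DF} C.~Debin and F.~Fillastre. Hyperbolic geometry of shapes of convex bodies. \textit{Groups Geom. Dyn.}, 16, 2022.

\bibitem{DS} S.~Debus and R.~Schabert. Hilbert's 17th problem for symmetric functions: undecidability and a counterexample. arXiv:2611.16690.

\bibitem{D} M.~Dospolova. Mixed volume of infinite-dimensional convex compact sets. arXiv:2303.15537.

\bibitem{DPP} K.~Dykema, V.~I. Paulsen, and J.~Prakash. Non-closure of the set of quantum correlations via graphs. \textit{Comm. Math. Phys.}, 365, 2019.

\bibitem{F} C.~Folkerts. The Heine--Shephard problem. arXiv:2612.47584.

\bibitem{FMS} H.~Fu, C.~A. Miller, and W.~Slofstra. The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087.

\bibitem{GV} F.~Gao and R.~A. Vitale. Intrinsic volumes of the Brownian motion body. \textit{Discrete Comput. Geom.}, 26, 2001.

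\bibitem{HN} H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph homomorphism densities. \textit{J. Amer. Math. Soc.}, 24, 2011.

\bibitem{Hu} Y.~Hu. It\^o--Wiener chaos expansion with exact residual and correlation, variance inequalities. \textit{J. Theoret. Probab.}, 10, 1997.

\bibitem{MIP} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.

\bibitem{KRS} S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samo\u{\i}lenko. On sums of projections. \textit{Funct. Anal. Appl.}, 36, 2002.

\bibitem{LP} M.~Laurent and T.~Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. \textit{SIAM J. Optim.}, 25, 2015.

\bibitem{Long} Y.~Long. Hyperbolic embedding of infinite-dimensional convex bodies. arXiv:2305.13428.

\bibitem{MPS} L.~Man\v{c}inska, J.~Prakash, and C.~Schafhauser. Constant-sized robust self-tests for states and measurements of unbounded dimension. arXiv:2103.01729.

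\bibitem{Mat} Yu.~V. Matiyasevich. \textit{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{MSZ} A.~Mehta, W.~Slofstra, and Y.~Zhao. Positivity is undecidable in tensor products of free algebras. arXiv:2312.05617.

\bibitem{Schneider} R.~Schneider. \textit{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{SV} J.~Sikora and A.~Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. \textit{Math. Program.}, 162, 2017.

\bibitem{Slofstra} W.~Slofstra. The set of quantum correlations is not closed. \textit{Forum Math. Pi}, 7, 2019.

\bibitem{Sudakov} V.~N. Sudakov. Geometric problems in the theory of infinite-dimensional probability distributions. \textit{Trudy Mat. Inst. Steklov.}, 141, 1976.

\bibitem{Tarski} A.~Tarski. \textit{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

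\bibitem{Ts} B.~S. Tsirelson. A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location. II. \textit{Teor. Veroyatnost. i Primenen.}, 30, 1985.

\end{thebibliography}

\end{document}
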